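# A Short Proof of the Heavy-Load Bound for the Divide & Conquer Vehicle Routing Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Dynamic Traveling Repairman Problem, a vehicle serves demands that arrive at random times and places in a convex planar region. The Divide & Conquer policy of Pavone, Frazzoli and Bullo cycles through $r$ equitable subregions and follows a shortest tour in each. Their main theorem bounds its heavy-load system time by $1+1/r$ times the benchmark for spatially unbiased policies.

We give a short proof of this bound under the original assumptions: one vehicle, any fixed $r$, Poisson arrivals, a general spatial density, and service times with finite second moment. The constant comes from one drift inequality for the squared number of outstanding demands and one counting identity. No system of recurrences, comparison system or spectral estimate is needed, and we never have to show that tours are large.

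## I. INTRODUCTION

A vehicle that serves randomly arriving demands faces a queueing problem and a routing problem at once. The standard model is the Dynamic Traveling Repairman Problem (DTRP), analyzed by Bertsimas and van Ryzin [2], [3]; see [4] for a survey. As the load $\varrho$ approaches one, little time is left for travel, and the system time grows like $(1-\varrho)^{-2}$.

Pavone, Frazzoli and Bullo [1] proposed the Divide & Conquer (DC) policy, which needs no knowledge of the load. Their central result [1, Theorem 4.2] is an upper bound on its heavy-load system time, and their multi-vehicle DC policy inherits its guarantee from that bound. The proof follows the expected tour sizes in the $r$ subregions through a coupled nonlinear recurrence.

In this paper we prove the same theorem from the *total* number of outstanding demands. First, squaring the one-step balance for this number bounds the accumulated delay. Second, a demand is present at the start of $(r+1)/2$ tours on average, which gives the factor $1+1/r$. Finally, a renewal argument turns the resulting busy-period average into the steady-state system time.

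The tools are classical. Squaring a queue recursion is the method of Kingman [5], developed for heavy traffic by Eryilmaz and Srikant [6]. Treating all queues of a cyclic server together is the idea behind the pseudo-conservation laws of Boxma and Groenendijk [7]. We also use Foster's argument [8] and a finite-window coupling like that of Roberts and Rosenthal [9].

Section II lists the facts we quote. Section III states the problem and reviews earlier analyses. Section IV contains the theorem and its proof, and Section V concludes.

## II. PRELIMINARIES

Throughout, $\mathcal Q\subset\mathbb R^2$ is compact and convex, and $f$ is a probability density on $\mathcal Q$.

### A. Equitable Partitions

A partition $\{\mathcal Q_k\}_{k=1}^r$ of $\mathcal Q$ is *simultaneously equitable* if, for every $k$,
$$\int_{\mathcal Q_k}f=\frac1r,\qquad \int_{\mathcal Q_k}f^{1/2}=\frac1r\int_{\mathcal Q}f^{1/2}.$$
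The policy takes such a partition as input; see [1, Section II-B] for its existence.

### B. The Euclidean Traveling Salesman Problem

Let $\mathrm{TSP}_n$ be the length of a shortest tour through $n$ points of $\mathcal Q$. For all point sets, $\mathrm{TSP}_n\le C_{\mathcal Q}\sqrt n$. For i.i.d. points with density $g$, the Beardwood–Halton–Hammersley theorem gives $\mathrm{TSP}_n/\sqrt n\to\beta\int g^{1/2}$ almost surely, where $\beta=\beta_{\mathrm{TSP},2}$ is a universal constant [10], [11]. Both facts are also used in [1]. By bounded convergence,
$$\mathbb E[\mathrm{TSP}_n]/\sqrt n\to\beta\int g^{1/2}. \tag{1}$$

### C. Medians

The median $P^*$ is the minimizer of the strictly convex function $x\mapsto\int\|x-q\|f(q)\,dq$. Let $\tilde P_n$ minimize the average distance to $n$ independent samples from $f$, together with a finite set of initial points. These averages are 1-Lipschitz in $x$, so by the strong law they converge uniformly on $\mathcal Q$. Hence $\tilde P_n\to P^*$ almost surely, and
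$$\mathbb E\|\tilde P_n-P^*\|\to0. \tag{2}$$

### D. The Renewal Theorem

Suppose that a sequence $(Y_n)$ with values in a countable set splits, after an initial delay, into i.i.d. cycles independent of the delay. If the cycle length has finite mean and equals one with positive probability, then $\mathbb P[Y_n=y]$ converges to a limit that does not depend on the delay [12, Chapter VI]. Conditioning on the delay shows that the convergence is uniform over delays of bounded mean.

## III. PROBLEM FORMULATION AND EXISTING RESULTS

### A. Problem Formulation

One vehicle moves in $\mathcal Q$ at speed $v$. Demands $i=1,2,\dots$ arrive in a Poisson process of rate $\lambda$. Their locations are i.i.d. with density $f$, and their on-site service times are i.i.d. with mean $\bar s>0$ and second moment $\overline{s^2}<\infty$. There may also be initial demands at arbitrary locations, and their number has finite second moment. The initial state, arrival times, locations and service times are mutually independent.

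The load is $\varrho=\lambda\bar s<1$. *Heavy load* means $\lambda\to(1/\bar s)^-$ with all other data fixed. If $T_i$ is the time from the arrival of demand $i$ to the end of its service, the steady-state system time is
$$\bar T=\limsup_{i\to\infty}\mathbb E[T_i].$$

### B. Existing Results

The heavy-load benchmark for spatially unbiased policies is
$$\frac{\beta^2}{2}\,\frac{\lambda\big[\int_{\mathcal Q}f^{1/2}\big]^2}{v^2(1-\varrho)^2}.$$
It is quoted in [1] as a lower bound from [3], [13]; we do not use that bound. According to [1], the DC policy has two close precursors. Papastavrou's generation policy [14] is similar to the case $r=1$ and was analyzed for uniform $f$. Xu's PART-TSP policy [13] was analyzed informally, assuming a steady state.

The only proof we know for general $r$ is that of [1], whose arXiv version we follow. It first argues that tours contain many demands with high probability, and derives $r$ coupled inequalities for their expected sizes. It dominates these by a nonlinear system and then by a linear one. It proves the linear system stable by a matrix norm computation and a perturbation of eigenvalues, and then solves for the limit of the nonlinear system. Botros et al. [15] use a scalar recurrence of the same kind to prove stability of related policies.

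Drift arguments have been used for neighboring models. Çelik and Modiano [16] prove stability of single-region tour policies by Foster's criterion. Cachon, Cetin and Yu [17] obtain the exact system time on a fixed route from the first two moments of the batch size. In their setting each batch contains all waiting demands, and the route length does not depend on the batch.

## IV. THE SINGLE-VEHICLE DIVIDE & CONQUER POLICY

We restate the policy of [1].

> **Algorithm 1: Divide & Conquer (DC) Policy**
>
> **Input:** a simultaneously equitable partition $\{\mathcal Q_k\}_{k=1}^r$.
>
> 1. While no demand is outstanding, head for the empirical median of the demands served so far, and park there. (Before the first service, use any point of $\mathcal Q$.)
> 2. As soon as a demand is outstanding, draw $k$ uniformly from $\{1,\dots,r\}$.
> 3. Go to the median of $\mathcal Q_k$.
> 4. Compute a shortest tour through the demands now in $\mathcal Q_k$. Serve them in tour order, from a random starting point.
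> 5. If no demand is outstanding, go to step 1. Otherwise advance $k$ cyclically and go to step 3.

*Theorem 4.1 (Heavy-load bound; Theorem 4.2 of [1]):* For every $r\ge1$, the system time $\bar T_{\rm DC}(r)$ is finite for all $\varrho\in(0,1)$, and
$$\limsup_{\varrho\to1^-}\ \frac{(1-\varrho)^2}{\lambda}\,\bar T_{\rm DC}(r)\le\Big(1+\frac1r\Big)\frac{\beta^2}{2}\,\frac{\big[\int_{\mathcal Q}f^{1/2}\big]^2}{v^2}. \tag{3}$$

Choose the unit of time so that $\bar s=1$, and thus $\lambda=\varrho$. Put $\delta=1-\varrho$ and $d=\operatorname{diam}(\mathcal Q)/v$, and fix any
$$c>b:=\frac{\beta}{v\sqrt r}\int_{\mathcal Q}f^{1/2}.$$
Constants in $O(\cdot)$ may depend on $c$ and the fixed data, but not on $\varrho\in(0,1)$.

### A. Analysis of One Visit

A *busy period* runs from step 2 until no demand is outstanding. Its first trip to a median is the *lead-in*, which lasts at most $d$. An instant at which step 4 begins is a *gate*. Number the gates of a busy period $j=0,1,\dots$. *Visit* $j$ runs from gate $j$ to the next gate, or to the end of the busy period. Define:

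- $L_j$, the total number of outstanding demands at gate $j$;
- $N_j\le L_j$, the number served in visit $j$;
- $S_j$, the time integral of the number of outstanding demands over visit $j$.

All three are zero once the busy period has ended. Let $\mathbb E_j$ be expectation given the history up to gate $j$, excluding the service times of outstanding demands and their positions within their subregions. The policy has not yet used this excluded information.

Unless stated otherwise, a busy period is one opened by an arrival. The busy period containing the initial demands is called the *initial* one.

*Lemma 4.2 (One visit):* There is a constant $\kappa=c^2/(2\delta)+O(1)$ such that
$$\mathbb E_j[L_{j+1}]\le L_j-\tfrac\delta2N_j+\kappa, \tag{4}$$
$$\mathbb E_j[L_{j+1}^2]\le L_j^2-\delta\varrho\,L_jN_j+\big(c^2/\delta+O(1)\big)L_j, \tag{5}$$
$$\mathbb E_j[S_j]\le\big(1+O(\delta)\big)L_jN_j+O(1/\delta)\,L_j. \tag{6}$$

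*Proof:* Write $L=L_j$ and $N=N_j$. We may assume $L\ge1$. Let $R$ be the travel time along the planned route from the current median, through the $N$ demands, to the next median. Then $R\le2d+\mathrm{TSP}_N/v$. The $N$ locations are conditionally i.i.d. with density $rf$ on the current subregion, and $\beta\int_{\mathcal Q_k}(rf)^{1/2}=vb$. So by Section II-B there is a constant $K$, independent of $\varrho$, with
$$\mathbb E_j[R]\le c\sqrt N+K,\qquad R\le K\sqrt{N+1}. \tag{7}$$

Let $A$ count the arrivals during the time needed for this route and its $N$ services. We include the last leg even if the busy period ends before it, so $0\le L_{j+1}\le L+A-N$. Given the route, $A-N$ has mean $\lambda R-\delta N$ and variance $\lambda(N+R)+\lambda^2N(\overline{s^2}-1)=O(N+1)$. Therefore
$$\mathbb E_j[A-N]\le c\sqrt N+K-\delta N\le-\frac\delta2N+\frac{c^2}{2\delta}+K,$$
$$\mathbb E_j[(A-N)^2]\le\delta^2N^2+\mathbb E_j[R^2]+O(N+1)\le\delta^2LN+O(L).$$
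The first line uses the arithmetic–geometric mean inequality, and gives (4) with $\kappa=c^2/(2\delta)+K$. Expanding $(L+A-N)^2$ gives (5).

For (6), condition on the route again. After $n$ services and $t\le R$ units of travel time, the expected number of outstanding demands is $L-n+\lambda(n+t)\le L+R$. The duration of a service is independent of the number present when it starts. Arrivals during that service add $\lambda\overline{s^2}/2$ to the expected integral over it. Hence the conditional mean of $S_j$ is at most
$$(L+R)(N+R)+N\overline{s^2}/2=LN+O\big(L\sqrt{N+1}\big).$$
Now use $\sqrt{N+1}\le\delta(N+1)+1/\delta$. ∎

### B. Analysis of One Busy Period

Let $M=\sum_jN_j$ be the number of demands in a busy period. Let $S=\sum_jS_j$ be the total time they spend in the system after gate $0$.

*Lemma 4.3 (One busy period):* For any first subregion and any lead-in duration $u\in[0,d]$, we have $\mathbb E[M]<\infty$ and
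$$\mathbb E[S]\le B\,\mathbb E[M],\qquad B=\frac{r+1}{2\varrho}\Big(\frac{c^2}{\delta^2}+O\Big(\frac1\delta\Big)\Big), \tag{8}$$
where $B$ depends on neither choice. In the initial busy period, $M$ and $S$ also have finite means.

*Proof:* Put $\Lambda=\mathbb E\sum_jL_j\ge1$.

*Counting.* A demand is counted in $\sum_jL_j$ exactly $g$ times if its subregion is the $g$th to be gated after it arrives. Whether the demand belongs to the busy period, and which subregion is gated next, do not depend on its location. Each subregion has probability $1/r$, so $g$ is uniform on $\{1,\dots,r\}$. Summing over demands,
$$\Lambda=\frac{r+1}{2}\,\mathbb E[M]. \tag{9}$$

*Telescoping.* Take expectations in (5) and sum over $j$:
$$\delta\varrho\ \mathbb E\sum_jL_jN_j\le\mathbb E[L_0^2]+\big(c^2/\delta+O(1)\big)\Lambda. \tag{10}$$
Here $\mathbb E[L_0^2]=O(1)$, because $L_0-1$ is Poisson with mean $\lambda u\le d$. Summing (6) and inserting (10) gives
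$$\mathbb E[S]\le\varrho^{-1}\big(c^2/\delta^2+O(1/\delta)\big)\Lambda.$$
By (9), this is (8).

*Finiteness.* Every demand present at a gate is served within $r$ visits, so $N_j+\dots+N_{j+r-1}\ge L_j$. Then (4) gives
$$\mathbb E_j[L_{j+r}]\le L_j-\tfrac\delta2L_j+r\kappa.$$
If $0<L_j\le4r\kappa/\delta$, the demands present can be cleared in bounded expected time. So, with probability at least some $p=p(\varrho)>0$, nothing arrives meanwhile and $L_{j+r}=0$. If $L_j>4r\kappa/\delta$, then $r\kappa<\frac\delta4L_j$. In all cases, $V_j=L_j+(r\kappa/p)\mathbf 1\{L_j>0\}$ satisfies
$$\mathbb E_j[V_{j+r}]\le V_j-\tfrac\delta4L_j.$$
Summing gives $\frac\delta4\Lambda\le\sum_{j<r}\mathbb E[V_j]<\infty$.

For arbitrary locations, (7) still holds with $K$ in place of $c$. So (6), (10) and the finiteness argument apply to the initial busy period with that change. There $\mathbb E[L_0^2]<\infty$ and $M\le\sum_jL_j$, which proves the last assertion. ∎

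### C. The Steady-State System Time

Inequality (8) already has the constant of the theorem. It remains to pass, at a fixed load, from this average to $\limsup_i\mathbb E[T_i]$.

The *type* of a busy period is $\theta=(k,z)$, where $k$ is its first subregion and $z=L_0-1$. Given the type, the evolution from gate $0$ to the end of the busy period is independent of earlier busy periods and of the lead-in duration. Write $\mathbb P_\theta$ and $\mathbb E_\theta$ for its law and expectation.

Let $\pi_i(\theta)$ be the probability that demand $i$ opens a busy period of type $\theta$. Then
$$\pi_i(\theta)\le w(\theta):=\frac{(\lambda d)^z}{z!},\qquad\sum_\theta w(\theta)\,\mathbb E_\theta[M+S]<\infty. \tag{11}$$
The first bound holds because, given the lead-in, $z$ is Poisson with mean at most $\lambda d$. The second is Lemma 4.3 with $u=d$.

*Lemma 4.4 (Renewal):* For each $\theta$, the limit $\pi(\theta)=\lim_{i\to\infty}\pi_i(\theta)$ exists.

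*Proof:* Suppose first that the vehicle always parks at $P^*$, and starts at a point $x$ with no demand outstanding. Denote the corresponding probabilities by $\pi_n^x(\theta)$. A demand that ends an idle period longer than $d$ finds the vehicle at $P^*$, so it is a regeneration point. Each idle period is this long with probability $e^{-\lambda d}$, independently of the past. By (11), the cycle length and the delay, counted in demands, have means bounded uniformly in $x$. A cycle consists of one demand with positive probability. By Section II-D, $\pi_n^x(\theta)$ converges to a limit $\pi(\theta)$, uniformly in $x$.

Now consider the actual policy. Fix $m$, and let $\sigma$ be the first index from $i-2m$ on that is the last arrival of its busy period. If $\sigma\ge i-m$, then demands $i-2m$ and $i-m$ share a busy period. Hence, as $i\to\infty$,
$$\mathbb P[\sigma\ge i-m]\le o(1)+\varepsilon_m,\qquad\varepsilon_m:=\sum_\theta\sum_{n\ge m}w(\theta)\,\mathbb P_\theta[M>n],$$
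where $o(1)$ accounts for the initial busy period. By (11), $\varepsilon_m\to0$.

When the busy period of $\sigma$ ends, start from the same position a copy of the system that parks at $P^*$. Give both systems the same idle durations and first subregions. As long as their types agree, let their busy periods coincide from gate $0$ on.

Heading from $x$ toward $P$ for time $t$ leads to the projection of $P$ onto the disk of radius $vt$ about $x$, and this projection is 1-Lipschitz in $P$. So the two lead-ins that follow a busy period with last index $n$ differ by at most $\|\tilde P_n-P^*\|/v$. Their Poisson counts can be coupled to disagree with probability at most $\lambda$ times this. Therefore
$$|\pi_i(\theta)-\pi(\theta)|\le o(1)+\varepsilon_m+\sup_{x,\ n>m}|\pi_n^x(\theta)-\pi(\theta)|+\frac\lambda v\sum_{n=i-2m}^{i-1}\mathbb E\|\tilde P_n-P^*\|.$$
Let $i\to\infty$, using (2), and then let $m\to\infty$. ∎

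*Proof of Theorem 4.1:* Let $T_i'$ be the time demand $i$ spends in the system after gate $0$ of its busy period, so that $T_i\le T_i'+d$. Let $h_n(\theta)$ be the mean of this time for the $(n+1)$th arrival of a busy period of type $\theta$, counted as zero when $M\le n$. Then $\sum_{n\ge0}h_n(\theta)=\mathbb E_\theta[S]$.

Split according to which demand opened the busy period of demand $i$:
$$\mathbb E[T_i']=o(1)+\sum_\theta\sum_{n<i}\pi_{i-n}(\theta)\,h_n(\theta),\qquad 1=o(1)+\sum_\theta\sum_{n<i}\pi_{i-n}(\theta)\,\mathbb P_\theta[M>n].$$
The $o(1)$ terms come from the initial busy period, and are summable in $i$ by Lemma 4.3. By (11), Lemma 4.4 and dominated convergence,
$$\lim_{i\to\infty}\mathbb E[T_i']=\sum_\theta\pi(\theta)\,\mathbb E_\theta[S],\qquad 1=\sum_\theta\pi(\theta)\,\mathbb E_\theta[M].$$

Applying (8) on the event that demand $i$ opens a busy period gives $\sum_\theta\pi_i(\theta)\,\mathbb E_\theta[S-BM]\le0$. By (11), this inequality also holds with $\pi$ in place of $\pi_i$. Thus
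$$\bar T_{\rm DC}(r)\le B+d<\infty.$$
As $\varrho\to1^-$, we have $\lambda\to1$ and $\delta^2(B+d)\to(r+1)c^2/2$. Letting $c\downarrow b$ gives (3). ∎

### D. Discussion

The heavy-load constant comes from (5), (6) and (9). The inequality $c\sqrt N\le\delta N/2+c^2/(2\delta)$ is a case of Young's inequality, which [1] uses to prove boundedness. With these weights it is exact at $N=c^2/\delta^2$, so it also gives the constant, and no fixed point has to be computed. Because (7) holds for every $N$, including $N=0$, we need not know that tours are large.

Working with $L_j^2$ removes one further difficulty. The last step in [1] takes half the mean cycle length as the mean wait for the next tour. An arriving demand sees a length-biased cycle, so that step also requires the cycle lengths to concentrate. Here the product $L_jN_j$ carries the length bias, and it is exactly the term that (5) controls.

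Section IV-C contains no heavy-load estimate. It justifies the passage from averages to $\limsup_i\mathbb E[T_i]$, which is left implicit in [1]. The coupling in Lemma 4.4 is needed only because the parking point is learned. If the vehicle parks at the true median, as [1] recommends when $f$ is known, the renewal theorem suffices.

## V. CONCLUSION

We have proved the heavy-load bound for the single-vehicle DC policy, with the original constant and assumptions, from one quadratic drift inequality and one counting identity. Tour lengths enter only through (7). The same proof therefore covers $\alpha$-approximate tours computed from the locations of the demands to be served, with the bound multiplied by $\alpha^2$.

The counting identity relies on the subregions being equally likely and visited in cyclic order. It would be interesting to find a substitute for it when the next subregion is chosen according to the queue lengths.
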